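# Which ad allocations benefit from a small penalty on uncertain prices?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A publisher with one ad call and at least three offers of i.i.d. value gains by subtracting a small multiple of the standard error from each estimated value, if the standard errors differ (Bax et al., 2012). We study how far this extends to general allocation constraints. Errors are independent and normal, their standard deviations are i.i.d. and independent of values, and revenue is the actual value of the allocation.

For sufficiently accurate estimates, the penalty helps for every Gaussian-smoothed value distribution and every nondegenerate noise law exactly when the allocation polytope passes a test on its edges and two-dimensional faces. Markets of single-winner calls pass under any side constraints, provided some call has three possible winners. For them the penalty helps whenever total error variance is bounded by a constant below twice the smoothing variance. The factor 2 is best possible for one call inside an arbitrary market. Without a bound on the errors, the penalty can lose revenue with two calls, four advertisers, and i.i.d. values.

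*Keywords:* Selection bias, Auction, Polytope, Matching, Robust optimization

## 1. Introduction

A publisher who ranks offers by estimated value gives an advantage to offers with noisy estimates. Bax, Kuratti, McAfee and Romero (2012) propose ranking by $X_i-c\sigma_i$ instead, where $X_i$ is the estimate and $\sigma_i$ is its standard deviation. Their Theorem 3.1, which we call the *single-call theorem*, shows that expected revenue increases in $c$ at $c=0$. It assumes normal errors with unequal standard deviations, nonconstant i.i.d. values, and at least three offers. The value distribution need not be known.

Publishers also fill several slots on a page, limit how often an advertiser appears, and sell packages. It is natural to apply the same penalty before solving these allocation problems. This paper asks when that is justified.

For accurate estimates and smoothed values, we give a complete answer in terms of the constraints. When allocations are sets of offers, the answer is a counting rule. All feasible sets must have the same size. Whenever three sets form a triangular face of the allocation polytope, at least as many offers must lie in exactly one of them as in exactly two, with strict inequality for some face. The requirement of three offers in the single-call theorem is the requirement that there be a triangle.

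For larger errors, the single-call theorem extends to slot auctions with convex slot weights. It fails for two ad calls that must go to different advertisers. For linked calls we prove a guarantee that depends on the total error variance.

Section 2 reviews earlier work. Section 3 gives the characterization. Section 4 treats linked ad calls, Section 5 treats slots, and Section 6 lists open questions. Proofs are in the appendices.

## 2. Related work

The closest work is Bax et al. (2012). Their proof compares two nearly tied offers before and after exchanging their values. Our Lemma B.1 is a quantitative form of that argument.

Two later papers study the choice of one offer. Mahdian et al. (2022) give an offset rule whose worst-case regret is within a constant factor of optimal. Azizzadenesheli et al. (2023) show that linear penalties can be far from the best rule for a known value distribution. Emelianov et al. (2020) select a fraction of a large population with normal values. They find that the noisier of two groups is over-selected when the fraction is below one half and under-selected when it is above.

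Robust optimization asks a similar question about derivatives at zero. Anderson and Philpott (2022) and Gotoh et al. (2021) show, for smooth objectives, that a little robustness can help or hurt depending on the data distribution. We ask which feasible sets fix the sign for all distributions. We know of no earlier characterization of these sets.

Gupta and Rusmevichientong (2021) and Gupta et al. (2021) study linear objectives with independent normal errors. They estimate a policy's actual value using Stein's lemma or derivatives with respect to error variance. Lemma A.1 is a related identity, based on the symmetry of derivatives of choice probabilities (McFadden, 1981). Smoothed values follow Spielman and Teng (2004). The condition in Theorem 5.1 is called second-order supermodularity by Korula et al. (2015), who use it for a different purpose.

## 3. Theory of selection bias for general allocations

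There are $n$ offers and a finite set of feasible allocations $x\in\mathbb R^n$, with convex hull $P$. Write $\hat x(u)$ for the allocation maximizing $u\cdot x$. It is unique for almost every $u$.

Actual values form a random vector $\mu$ with finite mean. A *noise law* is a distribution with compact support in $(0,\infty)$ that is not a point mass. The standard deviations $\sigma_1,\dots,\sigma_n$ are drawn i.i.d. from a noise law, independently of $\mu$. So accuracy carries no information about an offer's value or its place in the constraints.

The publisher sees $\sigma$ and the estimates $X_i=\mu_i+\sigma_iZ_i$, where the $Z_i$ are independent standard normals. As in the single-call theorem, prices are first prices, so expected revenue is
$$r(c)=E[\mu\cdot\hat x(X-c\sigma)].$$
Let $r_\varepsilon$ be this function when every $\sigma_i$ is multiplied by $\varepsilon$.

Values are *smoothed*, with variance $\tau^2>0$, if $\mu=m+\tau W$. Here $W$ is a standard normal vector, and $m$ is any independent random vector with finite mean. The coordinates of $m$ may be dependent and may have different distributions.

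Define $p_j(d)=\sum_i d_i^j$. The first condition concerns edges.

**(E)** Every edge direction $d$ of $P$ has $p_1(d)=p_3(d)=0$.

For a triangle $T$ whose edges satisfy (E), with vertices $z_1,z_2,z_3$, define the *skewness*
$$w(T)=\tfrac12\,p_3(2z_1-z_2-z_3).$$
Now assume (E), and let $F$ be a two-dimensional face. Set $w(F)=0$ if $F$ is centrally symmetric or $p_3$ vanishes on all directions parallel to $F$. Otherwise $F$ is the Minkowski sum of a triangle $T$ and some segments, and we set $w(F)=w(T)$. Appendix A verifies this decomposition and shows that the order of the vertices does not matter.

**(F)** Every two-dimensional face has $w(F)\ge0$, and at least one has $w(F)>0$.

**Theorem 3.1.**

*(a) If (E) and (F) hold, then for all smoothed values and every noise law,*
$$r_\varepsilon'(0)=\varepsilon^3\operatorname{Cov}(\sigma_1,\sigma_1^2)\sum_F w(F)\rho(F)+O(\varepsilon^5),$$
*where the numbers $\rho(F)>0$ depend only on $P$ and the value distribution. Hence $r'_\varepsilon(0)>0$ for all sufficiently small $\varepsilon$.*

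*(b) Otherwise, one of the following holds.*

- *For some values $\mu\sim\mathcal N(m,\tau^2I)$ and some two-point noise law, $r'_\varepsilon(0)<0$ for all sufficiently small $\varepsilon$.*
- *For all smoothed values and noise laws, $r'(0)=0$. This can occur only if (E) holds and every skewness is zero.*

Appendix A has the proof. A market with three offers shows the idea. The penalty helps precisely when increasing all errors shifts wins toward noisy offers. In a contest between two offers, extra noise gains as many wins as it loses, so the leading effect comes from three-way near ties.

If one of the three offers is chosen, an offer must beat both rivals, and noise helps it do so. This triangle has skewness $3$. If two are chosen, an offer loses only by falling below both rivals, and noise makes that more likely. This triangle has skewness $-3$. For a general polytope, the proof shows that the leading effect is a sum over such triangles.

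**Corollary 3.2.** *Suppose allocations are indicator vectors of sets. Then (E) says that all feasible sets have the same size. Only triangular faces can have nonzero skewness, and*
$$w(T)=\#\{\text{offers in exactly one of its three sets}\}-\#\{\text{offers in exactly two}\}.$$

**Proof.** Here $d_i^3=d_i$ for differences of vertices, and the edge graph is connected. A two-dimensional face projects injectively onto some pair of coordinates, so it is a triangle or a parallelogram. Average the formula for $w(T)$ over the three choices of $z_1$. An offer in one set contributes $(8-1-1)/6=1$, and an offer in two contributes $-1$. ∎

## 4. Selection bias in linked display auctions

This section considers ad calls tied together by budgets, frequency caps, packages, or any other constraints. Subsection 4.1 gives a guarantee at fixed error sizes. Subsection 4.2 shows its limits.

### 4.1. A guarantee under arbitrary constraints

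A set $R$ of offers is a *single-winner call* if every feasible allocation gives one offer in $R$ a fixed positive weight, the call's *volume*, and gives the others zero. A *possible winner* is an offer that receives this weight in some feasible allocation.

Let $r_R(c)$ be expected revenue when only offers in $R$ are penalized. Define the winner's excess noise
$$\Delta_R=E\sum_{i\in R}(\sigma_i-E\sigma_i)\,\hat x_i(X).$$

**Theorem 4.1.** *Let $R$ be a single-winner call in any market. Let values be smoothed with variance $\tau^2$, and suppose $\sum_{i=1}^n\sigma_i^2\le V\tau^2$ almost surely. Then*
$$r_R'(0)\ge(2-V)\,\Delta_R.$$
*If $R$ has at least three possible winners, then $\Delta_R>0$. Otherwise $\Delta_R=r_R'(0)=0$.*

*In particular, suppose the offers are partitioned into single-winner calls and some call has three possible winners. Then $r'(0)>0$ whenever $V<2$.*

The proof is in Appendix B. By Theorem 3.1, these markets satisfy (E) and (F).

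Indivisibility matters. Suppose one call can be split among three offers with distinct costs $b_1,b_2,b_3$, under a budget that cuts through the triangle of allocations. The new edge has direction $d=(b_2-b_3,\,b_3-b_1,\,b_1-b_2)$. Since $p_3(d)=3d_1d_2d_3\ne0$, condition (E) fails.

### 4.2. Limits of the guarantee

**Theorem 4.2.** *There are examples with $\mu\sim\mathcal N(m,I)$ and $\sum_i\sigma_i^2\le V$ almost surely in which:*

*(a) $V$ is any given number above 2, and a single-winner call has $r'_R(0)<0$;*

*(b) $V=14$, the offers are partitioned into single-winner calls (of unequal volumes), $n$ is arbitrarily large, and $r'(0)<0$.*

In (b), every error variance is at most $14/n$. So no fixed bound on individual error variances can replace the bound on their sum.

The next theorem uses i.i.d. values, as the single-call theorem does.

**Theorem 4.3.** *Suppose $N\ge4$ advertisers each make an offer on each of two calls, and the calls must go to different advertisers. For every noise law, there is a distribution on three positive numbers such that i.i.d. offer values from it give $r'(0)<0$.*

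Both theorems are proved in Appendix C.

## 5. Selection bias in slot auctions

For slot auctions, the face condition governs all error sizes. Let the slots have weights $\alpha_1\ge\dots\ge\alpha_n$, padded with zeros. The allocations are the permutations of $\alpha$.

More generally, let $f$ be a submodular function with $f(\emptyset)=0$, and let $P$ be its base polytope. Its edges are parallel to differences of unit vectors, so (E) holds. The greedy theorem (Edmonds, 1970) gives $\hat x_i=f(A+i)-f(A)$, where $A$ is the set of offers ranked above $i$. For $A$ not containing $i$ or $j$, define
$$g_{ij}(A)=f(A+i)+f(A+j)-f(A)-f(A+i+j).$$
For slots, $g_{ij}(A)=\alpha_{|A|+1}-\alpha_{|A|+2}$.

**Theorem 5.1.** *For a base polytope, $r'(0)\ge0$ for all value distributions and noise laws if and only if every $g_{ij}$ is nonincreasing under inclusion. For slots, this says that $\alpha$ is convex. If $\alpha$ is convex and not affine, then $r'(0)>0$ unless $\mu_1=\dots=\mu_n$ almost surely.*

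**Theorem 5.2.** *Fix slot weights and a noise law. Then $r'(0)\ge0$ for all i.i.d. values if and only if*
$$B(u)=\sum_{k=1}^{n-1}(\alpha_k-\alpha_{k+1})\binom{n-2}{k-1}(1-u)^{k-1}u^{n-1-k}$$
*is nondecreasing on $[0,1]$.*

The proofs are in Appendix B. With $k<n$ equal slots, $B$ is nondecreasing only for $k=1$. With five equal slots and six offers, $B(u)=(1-u)^4$ is decreasing. This is consistent with the negative coefficients for lower slots in Table 1 of Bax et al. (2012), though that simulation uses second prices.

## 6. Conclusion

For accurate estimates and smoothed values, the edges and two-dimensional faces of the allocation polytope decide whether a small penalty always helps. For base polytopes, nonnegative skewness ensures a nonnegative derivative at every error size. For linked calls, large errors can reverse the sign.

Several questions remain. For markets made entirely of single-winner calls, the best threshold for $V$ lies between 2 and 14. We have not classified the general polytopes for which the penalty helps at every error size. We have also not treated second prices or strategic bidding.

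## Appendix A. Proof of Theorem 3.1

Throughout, $v_i=\sigma_i^2$, $\phi_s$ is the centered normal density with variance $s$, and $\Phi$ is the standard normal cdf. Write $\sigma Z$ for the vector of errors, and let $h(u)=\max_{x\in P}u\cdot x$. For any set $R$ of offers, define $r_R$ as in Section 4, and let
$$k_R(y)=E\sum_{i\in R}\sigma_i\hat x_i(y+\sigma Z),\qquad K_R(t)=E\sum_{i\in R}\sigma_i\hat x_i(\mu+\sqrt t\,\sigma Z).$$
We omit $R$ when it contains all offers.

**Lemma A.1.** *We have $r_R'(0)=-E[\mu\cdot\nabla k_R(\mu)]=2K_R'(1)$. If all standard deviations are multiplied by $\varepsilon$, the derivative becomes $2\varepsilon^3K_R'(\varepsilon^2)$.*

**Proof.** Fix $\sigma$. Let $a$ equal $\sigma$ on $R$ and zero elsewhere. The function $\bar h(y)=E_Zh(y+\sigma Z)$ has gradient $E_Z\hat x(y+\sigma Z)$, and its Hessian is bounded uniformly in $y$ and $\sigma$. Given $\mu$, revenue is $\mu\cdot\nabla\bar h(\mu-ca)$. By symmetry of the Hessian, its derivative at zero is $-\mu\cdot\nabla(a\cdot\nabla\bar h)(\mu)$. Averaging gives the first equality.

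Since $\hat x$ is invariant under positive scaling, $K_R(t)=Ek_R(\mu/\sqrt t)$, which gives the second. Scaling $\sigma$ replaces $K_R(t)$ by $\varepsilon K_R(\varepsilon^2t)$. ∎

Next we check the definition of skewness. On the plane $t_1+t_2+t_3=0$, the cubic $p_3(\sum_k t_kz_k)$ vanishes whenever some $t_k=0$, by (E). Evaluating at $(2,-1,-1)$ gives
$$p_3\Big(\sum_k t_kz_k\Big)=w(T)\,t_1t_2t_3.\tag{1}$$
So $w(T)$ is symmetric in the vertices.

Suppose $p_3$ is not identically zero on the plane parallel to $F$. It then has at most three root lines, so $F$ has at most three edge directions. With two, $F$ is a parallelogram. With three, choose vectors $a_1+a_2+a_3=0$ along them. The oriented edges of $F$ are $\beta_ka_k$ and $-\beta_k'a_k$, with nonnegative coefficients.

The edges sum to zero, so $\beta_k-\beta'_k$ has a common value $\lambda$. If $\lambda=0$, then $F$ is centrally symmetric. Otherwise, up to translation, $F$ is the sum of the triangle with oriented edges $\lambda a_k$ and the segments $[0,\min(\beta_k,\beta_k')a_k]$, because both polygons have the same oriented edges.

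Derivatives of $h$ are taken in the sense of distributions. For example, $p_3(\partial)h=\sum_i\partial_i^3h$.

**Lemma A.2.** *If (E) holds, then*
$$p_3(\partial)h=\sum_Fw(F)\,\nu_F,$$
*where $\nu_F$ is $(n-2)$-dimensional Lebesgue measure on the normal cone of $F$, times a positive constant depending only on $F$.*

**Proof.** We use induction on $k=\dim P$. On a function of $y_1=u\cdot b_1$ and $y_2=u\cdot b_2$, the operator acts as $p_3(b_1\partial_{y_1}+b_2\partial_{y_2})$. So it annihilates $h$ if $P$ is a point, a segment satisfying (E), or a polygon on whose plane $p_3$ vanishes.

For a triangle, take $b_j=z_j-z_3$, so that $h=u\cdot z_3+\max(y_1,y_2,0)$. By (1), the operator is $-w(T)\partial_{y_1}\partial_{y_2}(\partial_{y_1}+\partial_{y_2})$. Also
$$(\partial_{y_1}+\partial_{y_2})\max(y_1,y_2,0)=1-\mathbf 1\{y_1<0\}\mathbf 1\{y_2<0\}.$$
Hence $p_3(\partial)h=w(T)\delta(y_1)\delta(y_2)$, as required. Support functions add under Minkowski sums, and centrally symmetric polygons are sums of segments. This settles $k\le2$.

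For $k\ge3$, let $D_P$ be the difference of the two sides. It is invariant under translations orthogonal to $P$, so we may view it as a distribution on $\mathbb R^k$. It is homogeneous of degree $-2$.

Each $u\ne0$ in this space is maximized on a proper face $F'$. All vectors near $u$ have the same maximizers over $P$ as over $F'$. So near $u$ we have $D_P=D_{F'}=0$, by induction.

Thus $D_P$ is supported at the origin. Such a distribution is a finite combination of derivatives of the point mass (Hörmander, 1990, Theorem 2.3.4). These have degrees at most $-k<-2$, so $D_P=0$. ∎

**Proof of Theorem 3.1.** For smoothed values,
$$K(t)=E\int\sigma\cdot\hat x(m+y)\prod_i\phi_{\tau^2+tv_i}(y_i)\,dy.$$
Since $\sigma$ and $\hat x$ are bounded, $K$ is analytic on a neighborhood of $[0,\infty)$. Let $M(u)=Eh(\mu+u)$ and $\mathcal L=\sum_iv_i\partial_i^2$. The heat equation gives $2^jK^{(j)}(0)=E[(\sigma\cdot\nabla)\mathcal L^j]M(0)$.

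Define $\kappa_l$ by
$$\frac{E[\sigma_1e^{sv_1}]}{E[e^{sv_1}]}=\sum_{l\ge0}\kappa_l\frac{s^l}{l!}.$$
Then $\kappa_0=E\sigma_1$ and $\kappa_1=\operatorname{Cov}(\sigma_1,v_1)>0$. By independence,
$$E\big[(\sigma\cdot\xi)e^{s\sum v_i\xi_i^2}\big]=E\big[e^{s\sum v_i\xi_i^2}\big]\sum_l\kappa_l\frac{s^l}{l!}p_{2l+1}(\xi).$$
Comparing coefficients,
$$2^jK^{(j)}(0)=\sum_{l=0}^j\binom jl\kappa_l\,E[\mathcal L^{j-l}]\,p_{2l+1}(\partial)M(0).\tag{2}$$
In particular, Lemma A.1 gives $r'_\varepsilon(0)=\varepsilon^3\Lambda M(0)+O(\varepsilon^5)$, where
$$\Lambda=\kappa_1p_3(\partial)+\kappa_0E[v_1]\,p_1(\partial)p_2(\partial).$$

Under (E), $p_1(x)$ is constant on $P$. So $p_1(\partial)h$ is constant, and the $l=0$ term of (2) vanishes for $j\ge1$. Part (a) now follows from Lemma A.2, with $\rho(F)$ the integral of the density of $\mu$ against $\nu_F$.

For (b), take $\mu\sim\mathcal N(m,\tau^2I)$. Then $\Lambda M(0)$ is a Gaussian smoothing of $\Lambda h$, evaluated at $m$. These smoothings converge to $\Lambda h$ as $\tau\to0$. So unless $\Lambda h$ is a nonnegative measure, some $m$ and $\tau$ give $\Lambda M(0)<0$. We use noise laws on $\{1,2\}$ and consider three cases.

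*An edge direction $d$ violates (E).* Near a relative interior point of its normal cone, $h$ is a linear function plus a positive multiple of $(d\cdot u)_+$. There $\Lambda h$ is a positive multiple of
$$\big(\kappa_1p_3(d)+\kappa_0E[v_1]p_1(d)p_2(d)\big)\,\delta'(d\cdot u).$$
The ratio $\kappa_1/(\kappa_0Ev_1)$ varies with the noise law, so the coefficient can be made nonzero. Then $\Lambda h$ is not a measure.

*(E) holds and some skewness is negative.* By Lemma A.2, $\Lambda h$ is negative on the relative interior of that face's normal cone.

*(E) holds and every skewness is zero.* Then $p_3(\partial)h=0$. If $p_{2l+1}(\partial)h=0$ for all $l\ge1$, then (2) and analyticity make $K$ constant, for all smoothed values and noise laws. This is the second alternative in (b).

Otherwise take the least $l\ge2$ with $p_{2l+1}(\partial)h\ne0$. Choose $m$ and $\tau$ with $p_{2l+1}(\partial)M(0)\ne0$. By (2),
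$$K(t)-K(0)=\frac{(t/2)^l}{l!}\,\kappa_l\,p_{2l+1}(\partial)M(0)+O(t^{l+1}).$$
Let $\psi$ be the logistic function, and let $\Pr\{\sigma_1=2\}=\psi(\theta)$. The generating function of the $\kappa_l$ is $1+\psi(\theta+3s)$, so $\kappa_l=3^l\psi^{(l)}(\theta)$. For $l\ge2$, this function of $\theta$ is not identically zero and has integral zero. It therefore takes both signs, and we can make the leading term negative. ∎

## Appendix B. Proofs of Theorems 4.1, 5.1 and 5.2

Let $P$ be a base polytope. Fix $y\in\mathbb R^n$ and $\tau\ge0$. Assign $n$ fixed positive standard deviations to the offers in uniformly random order. Given the order, let the scores $Y_i$ be independent normals with means $y_i$ and variances $s_i=\tau^2+tv_i$. Define $\gamma_y(t)=E[\sigma\cdot\hat x(Y)]$.

For a pair $i,j$, let $A_x$ be the set of other offers with scores above $x$, and let $H_{ij}(x)=E[g_{ij}(A_x)\mid\sigma]$. Let $s\ge s'$ be the pair's two variances, and put
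$$S=s+s',\qquad\eta=\frac{s-s'}{S},\qquad d=\frac{|y_i-y_j|}2.$$
With $x$ measured from the midpoint of $y_i$ and $y_j$, define
$$G_\theta(x)=e^{-2(1-\theta^2)d^2/S}\,\phi_s(x+\theta d)\,\phi_{s'}(x-\theta d),$$
$$\Psi_{ij}=\eta\Big[\tau^2(G_1+G_{-1})+2d^2\Big(1-\frac{2\tau^2}{S}\Big)\int_{-1}^1G_\theta\,d\theta\Big]\ge0.$$

**Lemma B.1.** *For $t>0$,*
$$\gamma_y'(t)=\frac1{4t}\sum_{i<j}E\Big[|\sigma_i-\sigma_j|\int\Psi_{ij}\,dH_{ij}\Big].$$

**Proof.** Fix the order, and let $\partial_i$ differentiate in $y_i$. The greedy formula gives, for $i\ne j$,
$$-\partial_jE\hat x_i=T_{ij}:=\int\phi_{s_i}(x-y_i)\phi_{s_j}(x-y_j)H_{ij}(x)\,dx.$$
Since $\sum_i\hat x_i$ is constant, $\partial_iE[\sigma\cdot\hat x]=\sum_{j\ne i}(\sigma_i-\sigma_j)T_{ij}$. By the heat equation,
$$2\partial_tE[\sigma\cdot\hat x]=\sum_{i<j}(\sigma_i-\sigma_j)(v_i\partial_i-v_j\partial_j)T_{ij}.$$

Exchanging $\sigma_i$ and $\sigma_j$ leaves $H_{ij}$ unchanged. The average of the $(i,j)$ term over these two orders is
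$$\frac{|\sigma_i-\sigma_j|}{2t}\int(J_d+J_{-d})H_{ij}\,dx,$$
where
$$J_d(x)=\Big[\Big(1-\frac{\tau^2}s\Big)(x+d)-\Big(1-\frac{\tau^2}{s'}\Big)(x-d)\Big]\phi_s(x+d)\phi_{s'}(x-d).$$
Put $\omega=ss'/S$. Completing the square gives
$$J_d(x)=\Big[2d\Big(1-\frac{2\tau^2}S\Big)+\frac{\tau^2\eta}{\omega}(x-\eta d)\Big]\phi_S(2d)\,\phi_\omega(x-\eta d),$$
and also
$$G_\theta(x)=\phi_S(2d)\,\phi_\omega(x-\theta\eta d).\tag{3}$$
Therefore $\int_x^\infty(J_d+J_{-d})=\Psi_{ij}(x)$. This vanishes at both infinities, so integration by parts finishes the proof. ∎

**Proof of Theorem 4.1.** Scale so that $\tau=1$ and the volume is 1. Remove from $R$ any offers that cannot win. Condition on $m$, on the standard deviations outside $R$, and on the multiset of standard deviations in $R$. Let $\bar\sigma$ be the mean of that multiset, and let $V_R=\sum_{i\in R}v_i$.

Given the outside estimates $z$, let $b_i(z)$ be the largest estimated outside value among allocations in which $i$ wins $R$. The winner maximizes $X_i+b_i(z)$. This is the setting of Lemma B.1 for the simplex on $R$, with $y_i=m_i+b_i(z)$. Hence
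$$K_R(t)-\bar\sigma=\int\big(\gamma_{y(z)}(t)-\bar\sigma\big)\,\pi_t(z)\,dz,\qquad\pi_t(z)=\prod_{i\notin R}\phi_{1+tv_i}(z_i-m_i).\tag{4}$$

At $t=0$ the winner is independent of the order, so $\gamma_y(0)=\bar\sigma$. If $|R|\le2$, every $H_{ij}$ is constant, so $\gamma_y\equiv\bar\sigma$. Otherwise $H_{ij}$ is the cdf of the largest other score in $R$. Then $\gamma_y'\ge0$, strictly unless the multiset is constant. This proves the claims about $\Delta_R$ and about calls with at most two possible winners.

Next we show that $e^{V_Rt}\gamma_y'(t)$ is nondecreasing. The integral $\int\Psi_{ij}\,dH_{ij}$ averages $\Psi_{ij}$, at the largest other score, against the product density of the other scores. Also $\eta/t=|v_i-v_j|/S$. Each of the following is nonnegative and nondecreasing in $t$:
$$e^{tv/2}\phi_{1+tv}(x),\qquad \frac{e^{t(v_i+v_j)/2}}S,\qquad e^{-2(1-\theta^2)d^2/S},\qquad1-\frac2S.$$
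So the $(i,j)$ term in Lemma B.1 becomes nondecreasing when multiplied by $e^{t(V_R+v_i+v_j)/2}$. The claim follows because $v_i+v_j\le V_R$.

Integrating over $[0,1]$ gives $\gamma_y(1)-\bar\sigma\le\gamma_y'(1)(e^{V_R}-1)/V_R$. Since $x/(e^x-1)\ge1-x/2$,
$$2\gamma_y'(1)\ge(2-V_R)\big(\gamma_y(1)-\bar\sigma\big).$$
The first function in the list also shows that $2\partial_t\pi_t\ge-\pi_t\sum_{i\notin R}v_i$. Differentiating (4) now gives
$$2K_R'(1)\ge(2-V)\big(K_R(1)-\bar\sigma\big).$$
Remove the conditioning and apply Lemma A.1. That lemma also shows that $r'(0)=\sum_Rr_R'(0)$ for a partition. ∎

**Proof of Theorem 5.1.** If $g_{ij}$ is nonincreasing, then $H_{ij}$ is nondecreasing. Condition on $\mu=y$ and on the multiset of standard deviations. Lemmas A.1 and B.1, with $\tau=0$, give $r'(0)\ge0$. For convex, nonaffine slot weights, $H_{ij}$ is nonconstant. Also $\Psi_{ij}>0$ everywhere when $y_i\ne y_j$ and $\sigma_i\ne\sigma_j$. This gives the strict inequality.

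Conversely, suppose $\lambda=g_{ij}(A)-g_{ij}(A+k)<0$. Consider the face that is optimal when $A$ is ranked first, offers $i,j,k$ tie next, and there are no other ties. Its sides parallel to $e_i-e_j$ have lengths proportional to $g_{ij}(A)$, where $x_k$ is least, and $g_{ij}(A+k)$, where $x_k$ is greatest. Its triangle is therefore $\lambda\operatorname{conv}(e_i,e_j,e_k)$, with skewness $3\lambda^3<0$. Apply Theorem 3.1(b). ∎

**Proof of Theorem 5.2.** Let $Q$ be the cdf of one estimate. Averaging over the other offers replaces $H_{ij}$ by $B\circ Q$. So, with $\tau=0$ and $t=1$,
$$r'(0)=\frac12\binom n2E\Big[|\sigma_1-\sigma_2|\int\Psi_{12}\,B'(Q)\,dQ\Big].$$
This is nonnegative if $B'\ge0$.

Otherwise $B'<0$ on some interval $[a,b]\subset(0,1)$. Give the values mass $a$ at $-L$, mass $1-b$ at $L$, and mass $(b-a)/2$ at each of 0 and 1. Pairs with equal values contribute zero. By (3), unequal pairs involving $\pm L$ contribute a vanishing amount as $L\to\infty$. The pointwise limit of $Q$ is strictly increasing with values in $[a,b]$. By dominated convergence, the pair $\{0,1\}$ contributes a negative limit. ∎

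## Appendix C. Proofs of Theorems 4.2 and 4.3

**Proof of Theorem 4.2.** Let $R$ contain three offers with mean value zero. In the remaining coordinates, fix a vector $z$ and a finite set $\mathcal B$ containing zero. The feasible allocations are
$$(e_2,z),\qquad(e_3,z),\qquad(e_1,z+Ab)\quad\text{for }b\in\mathcal B.$$
Relative to its rivals, offer 1 receives a bonus of $A\max_b b\cdot X_{\rm out}$, where $X_{\rm out}$ lists the estimates outside $R$. As $A\to\infty$, it wins whenever this maximum is positive, and its standard deviation is independent of that event. Therefore
$$K_R(t)-E\sigma_1\longrightarrow p(t)\,\Gamma(t).$$
Here $p(t)$ is the probability of a zero bonus, and $\Gamma(t)$ is $K_R(t)-E\sigma_1$ for the three offers alone.

For (a), use $L$ outside offers of mean zero and one more, indexed 0, of mean $m_0$. Let $\mathcal B$ consist of zero and the vectors $\pm e_j-(\delta/m_0)e_0$, with $j$ ranging over the $L$ offers and $\delta>0$ fixed. Choose $z$ to make all weights nonnegative. Then $n=L+4$. As $m_0\to\infty$, we have $p(t)\to q(t)^L$, where
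$$q(t)=E\Big[2\Phi\big(\delta/\sqrt{1+tv_1}\big)-1\Big].$$

For (b), use $L$ outside calls of volume $A$, each with two offers of means $\sqrt2$ and 0. Let $z$ give every such call to its first offer. Let $\mathcal B$ consist of the switches of any subset of these calls to their second offers. Then $n=2L+3$ and $p=q^L$, where
$$q(t)=E\,\Phi\Big(\sqrt{2/(2+t(v_1+v_2))}\Big).$$
By Theorem 4.1, $r'(0)=r_R'(0)$ in this market.

In both cases, take a two-point noise law on $(0,1]$ with second moment $\beta$, and scale it by $\sqrt{V/n}$. Before scaling, $\Gamma(0)=0$ and $\Gamma'(0)>0$, by Theorem 3.1(a). So after scaling, $\Gamma'(1)/\Gamma(1)\to1$ as $L\to\infty$. Differentiating $q$ gives
$$2\big(\log(q^L\Gamma)\big)'(1)\longrightarrow2-\beta Va,$$
where
$$a=\frac{2\delta\phi_1(\delta)}{2\Phi(\delta)-1}\ \text{ in (a)},\qquad a=\frac{\phi_1(1)}{2\Phi(1)}>0.1437>\frac17\ \text{ in (b)}.$$
In (a), $a\to1$ as $\delta\to0$. In both cases the limit is therefore negative for suitable $\delta$ and $\beta$ near 1.

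Fix a large $L$, and choose $t_0<1$ at which $q^L\Gamma$ exceeds its value at 1. For large $m_0$ and then large $A$, we have $K_R(t_0)>K_R(1)$. So $K_R'(t)<0$ for some $t\in(t_0,1)$. Scaling the noise law by $\sqrt t$ preserves the variance bound and gives $r_R'(0)<0$, by Lemma A.1. ∎

**Proof of Theorem 4.3.** Give each offer an independent level $\ell_i\in\{0,1,2\}$, with probabilities $\tfrac12$, $\delta$ and $\tfrac12-\delta$. Set
$$\mu_i=L\ell_i+\theta\,\mathbf 1\{\ell_i=2\}.$$
As $L\to\infty$, only allocations with the largest level sum can win. Thus, for $\lambda>0$,
$$Ek(\lambda\mu)\to\chi(\lambda\theta),\qquad\chi=\sum_\ell\Pr\{\ell\}\,\chi_\ell.$$
Here $\chi_\ell(\theta)$ is the expected sum of the winners' standard deviations when only those allocations are feasible and the values are $\theta\mathbf 1\{\ell_i=2\}$.

It suffices to show $\chi'(0)>0$. In that case $\chi(2\theta)>\chi(\theta)$ for small $\theta>0$. For large $L$, the function $Ek(\lambda\mu)$ then has a positive derivative at some $\lambda\in(1,2)$. By Lemma A.1, the values $\lambda\mu$ give $r'(0)<0$. Adding a constant makes them positive without changing the derivative.

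The function $\chi_\ell$ is constant unless the best allocations include both a level pair $\{2,0\}$ and a level pair $\{1,1\}$. Up to exchanging the calls, this forces the following pattern:

- Some advertiser $a$ has level 2 on the first call and level 1 on the second.
- All other offers on the second call have level 0.
- Some number $j\ge1$ of the other offers on the first call have level 1, and the rest have level 0.

Such an array has probability of order $\delta^{1+j}$. All arrays with $j=1$ have the same $\chi_\ell$. So, taking $\delta$ small, it suffices to show $\chi_\ell'(0)>0$ for $j=1$.

Let $b$ be the advertiser with level 1 on the first call. Index the offers $(\text{first},a)$, $(\text{first},b)$ and $(\text{second},a)$ by 1, 2 and 3. Let $Y^*$ be the largest error among the other $N-1$ offers on the second call, and let $\sigma^*$ be that offer's standard deviation.

The publisher selects offer 1 and the starred offer if
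$$Y^*+\theta>\sigma_2Z_2+\sigma_3Z_3-\sigma_1Z_1,$$
and selects offers 2 and 3 otherwise. Therefore
$$\chi_\ell'(0)=E\big[(\sigma_1+\sigma^*-\sigma_2-\sigma_3)\,\phi_{v_1+v_2+v_3}(Y^*)\big].$$
The terms with $\sigma_1$ and $\sigma_2$ cancel by symmetry.

Let $u=v_1+v_2$, let $\sigma_0$ be a fresh draw from the noise law, and let $Q$ be the cdf of one error. Writing out the distribution of $(\sigma^*,Y^*)$ and symmetrizing in $\sigma_0$ and $\sigma_3$ gives
$$\chi_\ell'(0)=(N-1)\,E\Big[(\sigma_0-\sigma_3)_+\int\big(\phi_{v_0}\phi_{v_3+u}-\phi_{v_3}\phi_{v_0+u}\big)\,Q^{N-2}\,dx\Big].$$
Put $S=v_0+v_3+u$. The two products equal $\phi_S(0)$ times centered normal densities with variances $v_0(v_3+u)/S$ and $v_3(v_0+u)/S$. The first variance is larger when $\sigma_0>\sigma_3$.

The even part of $Q^{N-2}$ is $\tfrac12\big(Q^{N-2}+(1-Q)^{N-2}\big)$. It is strictly increasing in $|x|$ because $N\ge4$. So the integral is positive, and $\chi'_\ell(0)>0$. ∎
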